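\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}

\newcommand{\id}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\smax}{\mathrm{s}_{\rm max}}
\newcommand{\smin}{\mathrm{s}_{\rm min}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Lower bounds on variational formulas]
{Lower bounds on variational formulas for \\ extreme singular values of
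free operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Parmaks\i z and van Handel expressed the extreme singular values of a
centered $d\times m$ free semicircular matrix as optimization problems in
$d^2$ real variables. We prove a matching lower bound. For a generic complex
covariance with $d\ge2$ and $m\ge 4d$, any exact computation of either
singular value by arithmetic, radicals, and finitely many polynomial
optimization problems must contain a problem whose size, measured by a
B\'ezout number, is at least $\lfloor m/2d\rfloor^{d^2}$. For fixed $d$ and
$m\to\infty$ the known formulas attain this size up to a constant factor, so
no variable can be saved without raising their degree. For independent
entries with generic variances, we determine the exact algebraic degree of
the squared extreme singular values. It shows that the known formulas in $d$
variables are optimal in the same sense among formulas that consist of a
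single optimization problem.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The free model of a centered Gaussian matrix $X=\sum_i a_ig_i$ with
coefficients $a_1,\ldots,a_n\in\CC^{d\times m}$ is the operator
$$
	x=\sum_{i=1}^n a_i\otimes s_i,
$$
in which free semicircular variables $s_i$ take the place of the independent
Gaussians $g_i$. Under mild assumptions, the extreme singular values of $X$
are close to the endpoints $\smax(x)$ and $\smin(x)$ of the spectrum of
$(xx^*)^{1/2}$, see \cite{BBV23,BCSV24}. One would therefore like to have
formulas for these two numbers that are as small as possible.

Variational formulas for both can be extracted from the work of Lehner
\cite{Leh99}, at the cost of a linearization that introduces many auxiliary
variables. Parmaks\i z and van Handel \cite{PvH25} removed most of these
variables. To state their result, put
$$
	\eta(q)=\sum_{i=1}^n a_iqa_i^*,\qquad
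	\eta^t(z)=\sum_{i=1}^n a_i^*za_i,\qquad
	h(z)=z^{-1}+\eta\big((\id-\eta^t(z))^{-1}\big).
$$
A \emph{block algebra} is the algebra of all block diagonal matrices with
given block sizes. We call $x$ \emph{adapted} to block algebras
$\cA\subseteq\CC^{m\times m}$ and $\cB\subseteq\CC^{d\times d}$ if
$\eta(\cA)\subseteq\cB$ and $\eta^t(\cB)\subseteq\cA$. Every $x$ is adapted to
the full matrix algebras, and a model with independent entries is adapted to
the diagonal ones. The following is \cite[Corollary 1.3 and
Lemma 1.4]{PvH25}.

\begin{thm}[Parmaks\i z--van Handel]
\label{thm:pvh}
If $x$ is adapted to $\cA,\cB$, then
$$
	\smax(x)^2=\inf_{\substack{z>0\\ \eta^t(z)<\id}}\lambda_{\rm max}(h(z)),
	\qquad\quad
	\smin(x)^2=\sup_{z<0}\,\lambda_{\rm min}(h(z)),
$$
where $z$ ranges over the self-adjoint elements of $\cB$.
\end{thm}

Thus $\dim\cB$ real variables suffice however large $m$ and $n$ may be: $d^2$
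in general, and $d$ for independent entries. Later work has recast Lehner's
formulas as semidefinite programs \cite{Kun26}, recovered them by Gaussian
comparison \cite{CY26,Sto26}, and found related formulas for block Wishart
matrices \cite{MS26}. All these results exhibit formulas. To our knowledge,
none rules out a much smaller one. It is known that the Cauchy transforms of
such operators, and hence their spectral edges, are algebraic
\cite{SS15,And14}, but those theorems give no lower bound on the degree.

Here we show that the simplification achieved by Theorem \ref{thm:pvh} cannot
be taken further: for large $m$, no formula of the same degree has fewer
variables.

\subsection{Main result}

We assume from now on that $d\le m$ and $m\ge2$. An \emph{extreme singular
value} means either $\smax(x)$ or, when $d<m$, $\smin(x)$.

For $x$ adapted to $\cA,\cB$, the input of Theorem \ref{thm:pvh} is the
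\emph{covariance} $\Sigma\in\cB\otimes\cA$, with entries
$\Sigma_{uv,u'v'}=\sum_i(a_i)_{uv}\overline{(a_i)_{u'v'}}$ for $u,u'$ in a
common block of $\cB$ and $v,v'$ in a common block of $\cA$. Every positive
semidefinite element of $\cB\otimes\cA$ occurs. Let $K_x\subset\RR$ be the
field generated by the $\dim\cA\cdot\dim\cB$ real coordinates of $\Sigma$ (the
diagonal entries, and the real and imaginary parts of the entries above the
diagonal). We call $x$ \emph{generic} if these coordinates are algebraically
independent over $\QQ$, as they are for almost every $\Sigma$.

We must next say what counts as a formula. Let $k\ge0$ and $D,\ell\ge1$ be
integers. A \emph{program of type $(k,D,\ell)$} over a field $K\subset\RR$ is
a problem
$$
	\inf\{\lambda:(y,\lambda)\in\Omega\}\qquad\text{or}\qquad
	\sup\{\lambda:(y,\lambda)\in\Omega\},
$$
where $\Omega\subseteq\RR^k\times\RR$ is a finite Boolean combination of sets
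$\{p>0\}$, and each $p\in K[y,\lambda]$ has degree at most $D$ in $y$ and at
most $\ell$ in $\lambda$. The program has $k$ \emph{variables}, and its
\emph{size} is
$$
	(k+1)\,\ell\,(2D)^k.
$$
We require neither convexity nor attainment, and we do not limit the number of
constraints or the complexity of their coefficients. The degree must be
charged for, since any number algebraic over $K$ is the value of a program
with $k=0$.

A \emph{computation} of $s\in\RR$ over $K$ is a sequence of real numbers
$v_1,\ldots,v_r$ such that $s\in K(v_1,\ldots,v_r)$, and each $v_j$ is either a
radical of an element of $K(v_1,\ldots,v_{j-1})$ or the value of a program over
that field. A computation may thus diagonalize matrices or solve auxiliary
optimization problems, and use the results later. It may also produce
coefficients $a_i$ from $\Sigma$ by a Cholesky factorization.

To place Theorem \ref{thm:pvh} in this framework, multiply $\lambda\id-h(z)$ by
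$\det z\det(\id-\eta^t(z))$ and express the matrix inequalities through
principal minors. Both formulas become programs over $K_x$ of type
\begin{equation}
\label{eq:type}
	(k,D,\ell)=(\dim\cB,\ d(d+m),\ d),
\end{equation}
whose size is at most $C_d\,m^{\dim\cB}$. Our main theorem matches this bound.

\begin{thm}
\label{thm:main}
Let $\cA=\CC^{m\times m}$, let $\cB$ be any block algebra, and let $x$ be
adapted and generic. Every computation over $K_x$ of an extreme singular value
of $x$ contains a program of size at least
$$
	\Big\lfloor\frac{m}{2d}\Big\rfloor^{\dim\cB},
$$
provided this number is at least $5$. If $\cB=\CC^{d\times d}$ and $d\ge8$,
then for every $m\ge d$ it contains a program of size at least
$2^{\lfloor d/4\rfloor^2}$.
\end{thm}

In terms of the number of variables, this reads as follows.

\begin{cor}
\label{cor:var}
In the setting of Theorem \ref{thm:main}, suppose that an extreme singular
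value is computed using programs of type $(k,D,\ell)$.
\begin{enumerate}[\rm(a)]
\item If $d,\cB,k$ are fixed, and this is possible as $m\to\infty$ with
$D\le m^{1+o(1)}$ and $\ell\le m^{o(1)}$, then $k\ge\dim\cB$.
\item If $\cB=\CC^{d\times d}$, $d\ge8$, and $D,\ell\le m^\gamma$, then for a
universal constant $c>0$
$$
	k+1\ge c\,d^2\,\frac{\log(2m/d)}{\log(4m^\gamma)}.
$$
\end{enumerate}
\end{cor}

\begin{proof}
In (a), the size is at most $m^{k+o(1)}$. In (b), it is at most
$(4m^\gamma)^{k+1}$; use the first bound of Theorem \ref{thm:main} if $m\ge4d$
and the second otherwise.
\end{proof}

By part (a), the reduction to $\cB$ in Theorem \ref{thm:pvh} is optimal for
every block algebra. By part (b), allowing any polynomial degree saves at most
a constant factor when $m\ge d^{1+\delta}$, and at most a factor of order
$\log d$ when $m$ is comparable to $d$. We do not know whether this logarithm
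is needed. Part (b) covers all semidefinite programs with matrices of
polynomial order. Passing to the self-adjoint dilation of $x$, it also shows
that Lehner's formula for $d\times d$ self-adjoint coefficients cannot be
replaced by one of polynomial degree with $o(d^2/\log d)$ variables.

\subsection{Independent entries}

Let $\cA,\cB$ now be the diagonal algebras, and let
\begin{equation}
\label{eq:indep}
	x=\sum_{i=1}^d\sum_{j=1}^m\sigma_{ij}\,e_ie_j^*\otimes s_{ij}.
\end{equation}
Then $K_x$ is generated by the variances $\sigma_{ij}^2$. In this case we can
find the algebraic degree exactly.

\begin{thm}
\label{thm:indep}
Let $x$ be as in \eqref{eq:indep} with algebraically independent variances,
and let $s$ be an extreme singular value of $x$. The degree of $s^2$ over
$K_x$ is
$$
	(2d+2m-2-1_{d=m})\binom{d+m-2}{d-1},
$$
and a program over $K_x$ with value $s$ or $s^2$ has at least this size.
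Moreover, if $\binom{d+m-2}{d-1}\ge5$, every computation of $s$ over $K_x$
contains a program of size at least $\binom{d+m-2}{d-1}$.
\end{thm}

For fixed $d$ the degree is asymptotic to $2m^d/(d-1)!$. Under the degree
restrictions of Corollary \ref{cor:var}(a), a single program therefore needs
all $d$ variables of Theorem \ref{thm:pvh}. For general computations we obtain
only $d-1$. As examples, the squared norm has degree $10$ for a generic
$2\times2$ profile and degree $1798940$ for a generic $10\times10$ profile, and
there is no expression in radicals already in the $3\times3$ case.

The use of Galois groups to exclude exact solutions of optimization problems
goes back to Bajaj \cite{Baj88}; computations that extract roots of polynomials
of bounded degree are studied in \cite{BDEG15}. Algebraic degrees of generic
polynomial and semidefinite programs were found in \cite{NR09,NRS10}, but the
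programs in Theorem \ref{thm:pvh} are far from generic. The binomial
coefficient in Theorem \ref{thm:indep} also governs the degree of Sinkhorn
limits \cite{RW24,Fan25}, and the curve that we use to prove that theorem
resembles the central curve of linear programming \cite{DSV12}.

\subsection{Organization of this note}

The algebraic tools are collected in \S\ref{sec:prelim}. In \S\ref{sec:edge}
we show that the squared extreme singular values are roots of one irreducible
polynomial, and describe its Galois group as a monodromy group.
Theorems~\ref{thm:main} and \ref{thm:indep} are then proved in
\S\ref{sec:general} and \S\ref{sec:indep}.

\section{Preliminaries}
\label{sec:prelim}

A property holds for \emph{general} parameters if it holds on a nonempty
Zariski open set. A \emph{section} of a group is a quotient of one of its
subgroups, and $\Sym_M$ is the symmetric group on $M$ letters.

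\subsection{Programs and Galois groups}

The definition of size is explained by the next lemma. Bounds of this kind, and
their proof by deformation, are known \cite{NR09,JPT13}. We give the argument
because we need the exact exponent $k$ for infima that may not be attained.

\begin{lem}
\label{lem:bezout}
Let $K\subset\RR$ be a countable field. If $v\in\RR$ is the value of a program
over $K$ of size $B$, then $[K(v):K]\le B$.
\end{lem}

\begin{proof}
By the Tarski--Seidenberg theorem, $v$ is algebraic over $K$. We will twice use
the following observation. Let $\phi$ be a semialgebraic function with
$\phi(\ep)\to v$ as $\ep\downarrow0$. If $\phi(\ep)$ has degree at most $B$ over
$K(\ep)$ for all small $\ep$ transcendental over $K$, then $[K(v):K]\le B$.
Indeed, as $K$ is countable, some nonzero $P\in K[\ep,\lambda]$ with
$\deg_\lambda P\le B$ satisfies $P(\ep,\phi(\ep))=0$ for uncountably many
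$\ep$ in an interval $(0,\ep_0)$ on which $\phi$ is analytic, and hence on the
whole interval. Divide $P$ by the largest possible power of $\ep$ and let
$\ep\downarrow0$.

We may assume that $v$ is an infimum and, splitting $\Omega$ into finitely many
pieces, that $\Omega$ is an intersection of sets $\{p>0\}$ and $\{p\ge0\}$.
Replace each $p>0$ by $p\ge\ep$, and add the linear constraints
$\pm y_j\le\ep^{-1}$ and $\pm\lambda\le\ep^{-1}$. The values of these programs
converge to $v$. By the observation, it suffices to prove the lemma when
$\Omega=\bigcap_i\{p_i\ge0\}$ is compact.

Take a bounded open box $Q\supset\Omega$. Choose polynomials $g_i$ of degree
$D$ in $y$ and $\ell$ in $\lambda$ that are positive on $\overline Q$, and whose
coefficients $g$ are algebraically independent over $K$. Put
$\tilde p_i=p_i+\ep g_i$, and let $\phi(\ep)$ be the minimum of $\lambda$ on
$\overline Q\cap\bigcap_i\{\tilde p_i\ge0\}$. These compact sets decrease to
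$\Omega$, so $\phi(\ep)\to v$ and the minimizers lie in $Q$ for small $\ep$.

At a minimizer, the $y$-gradients of the active constraints are linearly
dependent, since otherwise the implicit function theorem would allow us to
decrease $\lambda$. Hence there is a set $I$ of $s\le k+1$ constraints and a
point $\mu\in\PP^{s-1}$ such that
$$
	\tilde p_i(y,\lambda)=0\quad(i\in I),\qquad\quad
	\sum_{i\in I}\mu_i\nabla_y\tilde p_i(y,\lambda)=0.
$$
For each point $(y,\lambda,\mu)$ of the $(k+s)$-dimensional space
$\CC^k\times\CC\times\PP^{s-1}$, these are $k+s$ independent linear conditions
on the coefficients of the $\tilde p_i$. The system thus has finitely many
solutions when the coefficients are algebraically independent, as they are for
$\ep$ transcendental over $K(g)$. By the multihomogeneous B\'ezout theorem, the
number of solutions is at most $\binom{k}{s-1}(k+1)\ell D^k\le B$. So
$\phi(\ep)$ has degree at most $B$ over $K(g,\ep)$, and by the observation $v$
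has degree at most $B$ over $K(g)$. As $K(g)/K$ is purely transcendental, $v$
has the same degree over $K$.
\end{proof}

A large degree does not exclude a long computation with small steps. For that
we use the Galois group, as in \cite{BDEG15}.

\begin{lem}
\label{lem:tower}
Let $K\subset\RR$ be a countable field and let $s\in\RR$ be algebraic over $K$.
Suppose the Galois group of its minimal polynomial has $\Sym_M$ as a section,
with $M\ge5$. Then every computation of $s$ over $K$ contains a program of size
at least $M$.
\end{lem}

\begin{proof}
Suppose that all programs have size less than $M$, and let $L_j$ be the normal
closure of $K(v_1,\ldots,v_j)$ over $K$. By Lemma \ref{lem:bezout}, each group
$\mathrm{Gal}(L_j/L_{j-1})$ is solvable or embeds in a power of $\Sym_{M-1}$.
So $\mathrm{Gal}(L_r/K)$ has a subnormal series whose factors are abelian or
subgroups of $\Sym_{M-1}$. Any simple section of this group is a section of one
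of the factors. But as $s\in L_r$, the alternating group on $M$ letters is such
a section, and it is nonabelian of order greater than $(M-1)!$.
\end{proof}

\subsection{Folds}

Let $F(\lambda,y)$ be a holomorphic map from an open subset of
$\CC\times\CC^p$ to $\CC^p$. A \emph{fold} of the system $F=0$ is a zero of
$(F,\det\partial_yF)$. It is \emph{simple} if this zero is nondegenerate. By
the implicit function theorem, a simple fold persists and moves holomorphically
when $F$ varies holomorphically with a parameter.

By Cramer's rule, a fold is simple exactly when $dF$ has rank $p$ and $\lambda$
has a nondegenerate critical point on the smooth curve $\{F=0\}$. Simple folds
are therefore unaffected if we change the coordinates $y$, rescale $\lambda$,
multiply $F$ by an invertible matrix, or eliminate some of the $y$-variables by
the implicit function theorem.

\subsection{Determinantal varieties}

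The symmetric groups in the proof of Theorem \ref{thm:main} come from two
classical facts. The first is the uniform position principle. It is proved for
curves in \cite[\S III.1]{ACGH85}, and Bertini's theorem reduces the general
case to that one.

\begin{lem}[Uniform position]
\label{lem:unif}
Let $Y\subset\CC^N$ be an irreducible variety of positive dimension,
codimension $p\ge1$, and degree $M$, and let $Y_0$ be a dense Zariski open set
of smooth points of $Y$. For a general affine map $A:\CC^p\to\CC^N$, the set
$A^{-1}(Y)$ consists of $M$ points, at which $A$ meets $Y_0$ transversally. The
monodromy group of these points as $A$ varies is $\Sym_M$.
\end{lem}

\begin{lem}
\label{lem:det}
For integers $\nu\ge2$ and $r\ge1$, the $\nu r\times\nu r$ matrices of corank
at least $r$ form an irreducible cone of codimension $r^2$ and degree at least
$\nu^{r^2}$.
\end{lem}

\begin{proof}
Irreducibility, the codimension, and the formula
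$\prod_{i,j=1}^r\big(1+\frac{(\nu-1)r}{i+j-1}\big)$ for the degree can be found
in \cite[Chapter II]{ACGH85}. The average of $i+j-1$ is $r$, and
$t\mapsto\log(1+c/t)$ is convex for $c>0$, so Jensen's inequality gives the
bound.
\end{proof}

\section{The edge polynomial}
\label{sec:edge}

In this section we identify the conjugates of the squared extreme singular
values. The point of doing so is that the Galois group can then be studied by
moving $\eta$ through arbitrary complex linear maps, with no regard to
positivity.

Fix block algebras $\cA,\cB$, and let $E$ be the space of linear maps
$\cA\to\cB$. For $\eta\in E$, define $\eta^t:\cB\to\cA$ by
$\tr(z\eta(q))=\tr(\eta^t(z)q)$, which agrees with the earlier notation. The
\emph{Dyson system} of $\eta$ is
\begin{equation}
\label{eq:dyson}
	z^{-1}+\eta(q)=\lambda\id,\qquad\quad q^{-1}+\eta^t(z)=\id,
\end{equation}
where $z\in\cB$ and $q\in\cA$ are invertible. Eliminating $q$ gives
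$h(z)=\lambda\id$. Multiplying the two equations by $z$ and $q$ and taking
traces gives
\begin{equation}
\label{eq:trace}
	\lambda\tr z-\tr q=d-m.
\end{equation}
A \emph{fold of $\eta$} is a fold $(\lambda,z,q)$ of \eqref{eq:dyson} with
$\lambda\ne0$. At such a point the map
$$
	\mathcal L(\dot z,\dot q)=
	\big(\eta(\dot q)-z^{-1}\dot zz^{-1},\ \eta^t(\dot z)-q^{-1}\dot qq^{-1}\big)
$$
is singular. Note that $\mathcal L$ is symmetric for the trace form on
$\cB\oplus\cA$.

The link between spectral edges and singularity of $\mathcal L$ is familiar
from the theory of the Dyson equation \cite{AEK20}. We need the following
version.

\begin{lem}
\label{lem:isfold}
Let $x$ be adapted with $\Sigma>0$, and let $s$ be an extreme singular value of
$x$. Then $\eta$ has a fold with $\lambda=s^2$.
\end{lem}

\begin{proof}
If $\Sigma\ge c\id$ with $c>0$, then $\eta(q)\ge c\tr(q)\id$ and
$\eta^t(z)\ge c\tr(z)\id$ for positive $q\in\cA$, $z\in\cB$. It is shown in
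\cite[\S5]{PvH25}, by means of the matrix Cauchy transform, that
\eqref{eq:dyson} has a solution in $\cB\times\cA$ with $z,q>0$ for each
$\lambda>\smax(x)^2$, and one with $z<0$, $q>0$ for each $\lambda<\smin(x)^2$.

Let $\lambda\downarrow\smax(x)^2$. All four terms on the left of
\eqref{eq:dyson} are positive, hence bounded, and so $z,q,z^{-1},q^{-1}$ stay
bounded. A subsequential limit is a solution with $z,q>0$ at
$\lambda=\smax(x)^2>0$. If $\mathcal L$ were invertible there, the implicit
function theorem, applied to self-adjoint matrices, would give solutions with
$z,q>0$ for slightly smaller $\lambda$. This contradicts
Theorem \ref{thm:pvh}.

Now let $d<m$ and $\lambda\uparrow\smin(x)^2$, and put $y=-z>0$. Then
$$
	y^{-1}=\eta(q)-\lambda\id,\qquad q^{-1}=\id+\eta^t(y),\qquad
	\lambda\tr y+\tr q=m-d.
$$
For $\lambda\le0$ we have $\tr q\ge1$ and thus $y^{-1}\ge c\id$, while for
$\lambda>0$ we have $\tr y\le m/\lambda$. So $y$ stays bounded in the limit, and
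then so do $q,q^{-1},y^{-1}$. As before, we get a solution at
$\lambda=\smin(x)^2$ at which $\mathcal L$ is singular. If this $\lambda$ were
zero, then
$$
	2h(-2y)=\eta\Big(\big(\tfrac12\id+\eta^t(y)\big)^{-1}-
	\big(\id+\eta^t(y)\big)^{-1}\Big)>0,
$$
which again contradicts Theorem \ref{thm:pvh}.
\end{proof}

Let $W$ be the variety of all $(\eta,\lambda,z,q)$ with $\lambda\ne0$ that
satisfy \eqref{eq:dyson}, and let $R\subset W$ be the set of folds.

\begin{lem}
\label{lem:irred}
The variety $W$ is smooth, and $\det\mathcal L=0$ is a reduced equation for $R$
in $W$. Moreover, $R$ is irreducible of dimension $\dim E$.
\end{lem}

\begin{proof}
Define $T\in E$ by $T(\rho)=\eta(q\rho)z$, so that $T^t(r)=\eta^t(zr)q$. For
fixed $z,q$, the map $\eta\mapsto T$ is a linear isomorphism, and
\eqref{eq:dyson} becomes
$$
	\lambda z=\id+T(\id),\qquad q=\id+T^t(\id).
$$
Thus $(T,\lambda)$ identifies $W$ with a Zariski open subset of $E\times\CC$.
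Since
$$
	\mathcal L(zr,q\rho)=\big((T\rho-r)z^{-1},\ (T^tr-\rho)q^{-1}\big),
$$
the function $\det\mathcal L$ is a nowhere vanishing multiple of
$J(T)=\det(\mathrm{id}-TT^t)$. As $R$ is nonempty by Lemma \ref{lem:isfold}, it
remains to show that the polynomial $J$ is irreducible.

In orthonormal bases for the trace forms, $T$ is a complex $p\times p'$ matrix
and $T^t$ is its transpose. Transposing if necessary, assume $p\le p'$. Then
$p'\ge2$ and $\deg J=2p$. Let $F$ be an irreducible factor of $J$ with
$F(0)=1$. The connected group $SO(p,\CC)\times SO(p',\CC)$ preserves $J$, and
therefore preserves $F$. On diagonal matrices, $J$ restricts to
$\prod_{i=1}^p(1-\tau_i)(1+\tau_i)$, which still has degree $2p$. So $F$
restricts to the product of $\deg F\ge1$ of these linear factors. The group
realizes all permutations and all even sign changes of the $\tau_i$, and all
sign changes if $p<p'$. It thus permutes the $2p$ linear factors transitively,
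and $\deg F=2p$.
\end{proof}

By Lemma \ref{lem:isfold}, the projection $R\to E$ has Zariski dense image.
Since $\dim R=\dim E$, generic smoothness shows that there is a nonempty
Zariski open set $E_0\subset E$, defined over $\QQ$, over which $R$ is a finite
unramified covering that consists of simple folds. We write $\Delta$ for its
number of sheets and $\Gamma$ for its monodromy group. The latter is transitive
by Lemma \ref{lem:irred}.

\begin{lem}
\label{lem:distinct}
The $\Delta$ folds of a general $\eta$ have distinct values of $\lambda$.
\end{lem}

\begin{proof}
Let $\eta\mapsto(\lambda,z,q)$ be a local holomorphic section of $R$ over
$E_0$. It suffices to show that $(z,q)$ is determined by $\eta$, $\lambda$, and
the differential $d\lambda$ at $\eta$.

Fix $0\ne(\dot z,\dot q)\in\ker\mathcal L$. Differentiate \eqref{eq:dyson} in a
direction $\xi\in E$ and pair with $(\dot z,\dot q)$. As $\mathcal L$ is
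symmetric, we get
$(\tr\dot z)\,d\lambda(\xi)=\tr(\dot z\xi(q))+\tr(z\xi(\dot q))$. Identifying
$E^*$ with $\cB\otimes\cA$, this says that
$$
	(\tr\dot z)\,d\lambda=\omega:=\dot z\otimes q+z\otimes\dot q.
$$
The linear maps $y\otimes y'\mapsto\eta(y')y$ and
$y\otimes y'\mapsto\eta^t(y)y'$ send $\omega$ to
\begin{equation}
\label{eq:contract}
	\eta(q)\dot z+\eta(\dot q)z=\lambda\dot z
	\qquad\text{and}\qquad
	\eta^t(\dot z)q+\eta^t(z)\dot q=\dot q,
\end{equation}
by \eqref{eq:dyson} and $\mathcal L(\dot z,\dot q)=0$. Thus $\omega\ne0$, so
$\tr\dot z\ne0$ and we may normalize $\tr\dot z=1$. The two left sides in
\eqref{eq:contract} have the same trace, so $\tr\dot q=\lambda$.

If another section $(\lambda,z',q')$ has the same $\lambda$ and $d\lambda$,
then it has the same $\omega$, and by \eqref{eq:contract} the same
$\dot z,\dot q$. Hence $\dot z\otimes(q-q')=(z'-z)\otimes\dot q$, which means
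that $z'=z+c\dot z$ and $q'=q-c\dot q$ for some $c\in\CC$. Applying
\eqref{eq:trace} to both solutions gives $2c\lambda=0$, so $c=0$.
\end{proof}

These lemmas combine as follows.

\begin{prop}
\label{prop:edge}
Let $x$ be adapted and generic. The squares of its extreme singular values
have the same minimal polynomial over $K_x$. This polynomial has degree
$\Delta$, and its Galois group contains $\Gamma$.
\end{prop}

\begin{proof}
Let $P$ be the monic polynomial whose roots are the values of $\lambda$ at the
$\Delta$ folds of $\eta$. As $R$ is defined over $\QQ$, the coefficients of $P$
are rational functions over $\QQ$ of the matrix entries of $\eta$. By Lemma
\ref{lem:distinct}, the Galois group of $P$ over the field of rational functions
on $E$, with constants in $\CC$ or equivalently in $\overline\QQ$, is the
monodromy group $\Gamma$ \cite{Har79}. In particular $P$ is irreducible over
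that field.

The matrix entries of $\eta$ are the entries of $\Sigma$, which for generic $x$
are algebraically independent. Thus $\eta\in E_0$, and $P$ specializes to an
irreducible polynomial over $K_x(\mathrm i)$ whose Galois group contains
$\Gamma$. Genericity also gives $\det\Sigma\ne0$, so by Lemma \ref{lem:isfold}
the squared extreme singular values are roots of $P$. Finally, $P$ shares a real
root with its complex conjugate, so they coincide and $P\in K_x[\lambda]$.
\end{proof}

\begin{rem*}
Transcendental inputs are only a convenience. By Hilbert's irreducibility
theorem, $P$ keeps its degree and Galois group for a dense set of $\Sigma>0$
with rational coordinates. Lemma \ref{lem:isfold} applies to these, so the
conclusions of Theorems \ref{thm:main} and \ref{thm:indep} hold for them with
$K_x=\QQ$.
\end{rem*}

To find sections of $\Gamma$, we may follow only some of the folds, and we may
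do so along very degenerate $\eta$.

\begin{lem}
\label{lem:transfer}
Let $\mathcal F$ be a finite set of simple folds of $\eta_0\in E$. Suppose we are
given finitely many loops in $E$ based at $\eta_0$, along each of which every
element of $\mathcal F$ continues to a path of simple folds that ends in
$\mathcal F$. Then the resulting permutations of $\mathcal F$ generate a section
of $\Gamma$.
\end{lem}

\begin{proof}
The map $R\to E$ is a local biholomorphism at simple folds. By compactness, the
paths persist and induce the same permutations when the loops and their base
point are slightly perturbed. As $E\setminus E_0$ has real codimension at least
two, we can perturb the loops into $E_0$. They then generate a subgroup of
$\Gamma$ that preserves a copy of $\mathcal F$ and acts on it as prescribed.
\end{proof}

\section{The general model}
\label{sec:general}

We now prove Theorem \ref{thm:main}. We will choose $\id-\eta^t(z)$ to be,
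essentially, the direct sum of two nearby translates of one matrix pencil. A
cluster of folds then appears near each point where the pencil has very low
rank. There are of order $m^{\dim\cB}$ such points, and they are in uniform
position.

Throughout this section $\cA=\CC^{m\times m}$,
$\cB=\bigoplus_j\CC^{d_j\times d_j}$, and $\nu=\lfloor m/2d\rfloor\ge2$. Each
cluster will be described by the following system.

\begin{lem}
\label{lem:local}
Let $c\in\cB$ be such that $c^2$ has $d$ distinct nonzero eigenvalues. Then the
system
$$
	(y+\id)^{-1}+(y-\id)^{-1}=\mu c,\qquad(\mu,y)\in\CC\times\cB,
$$
has exactly $d2^d$ folds with $\mu\ne0$, all of which are simple.
\end{lem}

\begin{proof}
After conjugation in $\cB$, we may assume $c=\mathrm{diag}(c_1,\ldots,c_d)$. A
solution $y$ with $\mu\ne0$ commutes with $c$, so it is diagonal, and its
entries satisfy $\varphi(y_k)=\mu c_k$ with $\varphi(t)=2t/(t^2-1)$. The
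derivative of the left side at $y$ multiplies the $(k,k)$ entry by
$\varphi'(y_k)$, and multiplies the $(k,l)$ entry for $k\ne l$ by
$$
	\frac{\varphi(y_k)-\varphi(y_l)}{y_k-y_l}\ne0.
$$
The function $\varphi$ has two critical points $\pm\mathrm i$, both
nondegenerate, with values $\mp\mathrm i$. So the folds are the solutions with
$y_k=\pm\mathrm i$ for some $k$. As the $c_l^2$ are distinct and nonzero, each
other $y_l$ then has two possible values, neither of them critical. This gives
$2d\cdot2^{d-1}$ folds. At each of them the system has full rank because
$c_k\ne0$, and the solution curve is parametrized by $y_k$ with
$\mu=\varphi(y_k)/c_k$. The fold is therefore simple.
\end{proof}

Let $\mathcal C=\bigoplus_j\CC^{\nu d_j\times\nu d_j}$, and let
$Y\subset\mathcal C$ consist of the matrices whose $j$th block has corank at
least $d_j$ for every $j$. As degrees multiply under products of cones, Lemma
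\ref{lem:det} shows that $Y$ is irreducible of codimension $\dim\cB$ and degree
$$
	M\ge\nu^{\dim\cB}.
$$
Let $A=\bigoplus_jA_j:\cB\to\mathcal C$ be a general affine map, and put
$p(z)=\det A(z)$ and $V=A^{-1}(Y)$. By Lemma \ref{lem:unif}, $V$ consists of
$M$ points, and $A_j(v)$ has corank exactly $d_j$ for $v\in V$.

For $v\in V$ and $\zeta\in\cB$, the matrix $A_j(v+\zeta)-A_j(v)$ induces a map
from $\ker A_j(v)$ to $\operatorname{coker}A_j(v)$. Choosing bases, we regard
these maps as the blocks of an element $L_v\zeta\in\cB$. Transversality of $A$
to $Y$ means that the linear map $L_v:\cB\to\cB$ is invertible. Expanding the
determinant gives
\begin{equation}
\label{eq:expand}
	\ep^{-d}p(v+\ep\zeta)=\kappa_v\det(L_v\zeta)+O(\ep),
	\qquad\kappa_v\ne0,
\end{equation}
where the left side is a polynomial in $(\ep,\zeta)$.

We introduce two further parameters $e,\alpha\in\cB$. If $L_ve$ is invertible,
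define a new coordinate $y$ and a matrix $c_v\in\cB$ by
\begin{equation}
\label{eq:coord}
	y=(L_ve)^{-1}L_v\zeta,\qquad\quad\tr(\alpha\zeta)=\tr(c_vy).
\end{equation}
A different choice of bases only conjugates $y$ and $c_v$.

There is a nonempty Zariski open set $U$ of triples $(A,e,\alpha)$ on which the
above properties of $V$ hold, the matrices $A(0)$, $\alpha$, $v$, $L_ve$ are
invertible for all $v\in V$, and every $c_v$ satisfies the hypothesis of Lemma
\ref{lem:local}. Indeed, these conditions define a constructible set. It is
dense because we may translate the argument of $A$, and because
$e\mapsto L_ve$ and $\alpha\mapsto c_v$ are linear isomorphisms.

\begin{prop}
\label{prop:double}
There exist loops and a set $\mathcal F$ as in Lemma \ref{lem:transfer} whose
permutation group maps onto $\Sym_M$.
\end{prop}

\begin{proof}
For $(A,e,\alpha)\in U$ and small $\ep\ne0$, define the $m\times m$ pencil
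$$
	B(z)=A(z+\ep e)\oplus A(z-\ep e)\oplus\id_{m-2\nu d},
$$
and define $\eta\in E$ by $\id-\eta^t(\alpha z)=B(0)^{-1}B(z)$. The equation
$h(z)=\lambda\id$ states that the gradient of
$\log\det z-\log\det(\id-\eta^t(z))-\lambda\tr z$ vanishes. After the
substitution $z\leftarrow\alpha z$, the Dyson system of $\eta$ is thus the
critical point equation of
$$
	\Phi(z)=\log\det z-\log p(z+\ep e)-\log p(z-\ep e)-\lambda\tr(\alpha z).
$$

Fix $v\in V$, and set $z=v+\ep\zeta$ and $\lambda=-\mu/\ep$. Since $v$ is
invertible, the $\zeta$-gradient of $\log\det z$ is $O(\ep)$. By
\eqref{eq:expand}, $\nabla_\zeta\Phi$ therefore extends holomorphically to
$\ep=0$ wherever both $L_v(\zeta\pm e)$ are invertible, jointly in $\mu,\zeta$
and the parameters $(A,e,\alpha)$. At $\ep=0$, it is the gradient of
$$
	\mu\tr(\alpha\zeta)-\log\det L_v(\zeta+e)-\log\det L_v(\zeta-e).
$$
In the coordinate \eqref{eq:coord}, the critical point equation of this function
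is the system of Lemma \ref{lem:local} with $c=c_v$.

Consider the triples $(v,\mu,\zeta)$, where $v\in V$ and $(\mu,\zeta)$ is a fold
of the limiting system with $\mu\ne0$. By Lemma \ref{lem:local}, they form an
unramified covering of $U$ with $d2^dM$ sheets, which maps onto the covering
formed by the sets $V$. By Lemma \ref{lem:unif}, there are finitely many loops
in $U$ whose action on $V$ generates $\Sym_M$. The group that they generate on
the triples then maps onto $\Sym_M$.

Fix $\ep\ne0$ small enough. By compactness of the loops, all these limiting
folds persist along the loops as distinct simple folds of
$\nabla_\zeta\Phi=0$, and they are permuted in the same way. They are simple
folds of $\eta$, since $\lambda\ne0$ and $z,B(z)$ are invertible there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\nu^{\dim\cB}\ge5$, then $\nu\ge2$. By Proposition \ref{prop:double} and
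Lemma \ref{lem:transfer}, $\Sym_M$ is a section of $\Gamma$ with
$M\ge\nu^{\dim\cB}$. A computation of $s$ is also a computation of $s^2$, so the
first assertion follows from Proposition \ref{prop:edge} and
Lemma~\ref{lem:tower}.

For the second assertion, put $d'=\lfloor d/4\rfloor\ge2$, so that
$\lfloor m/2d'\rfloor\ge2$. Given a linear map
$\eta':\CC^{m\times m}\to\CC^{d'\times d'}$, define $\eta(q)=\eta'(q)\oplus0$
with values in $\CC^{d\times d}$. Eliminating $z=(\lambda\id-\eta(q))^{-1}$ from
\eqref{eq:dyson} leaves the same equation in $(\lambda,q)$ for $\eta$ as for
$\eta'$, so their simple folds correspond. Proposition \ref{prop:double} for
$\CC^{d'\times d'}$ and Lemma \ref{lem:transfer} now show that $\Gamma$ has a
section $\Sym_M$ with $M\ge2^{(d')^2}\ge16$. We conclude as before.
\end{proof}

\section{The independent entry model}
\label{sec:indep}

We turn to Theorem \ref{thm:indep}. Here the solutions of the Dyson system
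compactify to a smooth complete intersection curve, and the folds can be counted
by the Riemann--Hurwitz formula.

As $\cA,\cB$ are diagonal, we identify $\eta$ with a matrix
$S\in\CC^{d\times m}$; for \eqref{eq:indep} we have $S_{ij}=\sigma_{ij}^2$. On
$\PP^d\times\PP^m$, with coordinates $(u_0:u)$ and $(w_0:w)$, define the
bilinear forms
$$
	f_i=u_i\big(w_0-(Sw)_i\big),\qquad\quad
	g_j=w_j\big(u_0-(S^tu)_j\big)
$$
for $i\in[d]$ and $j\in[m]$. Let $C$ be defined by the $d+m-1$ equations
$$
	f_1=\cdots=f_d=g_1=\cdots=g_m.
$$
Write $f$ for the common value of these forms on $C$, and put
$\lambda=u_0w_0/f$. The substitution $z=u/u_0$, $q=\lambda w/w_0$ identifies
$C\cap\{u_0w_0f\ne0\}$ with the solutions of \eqref{eq:dyson} with
$\lambda\ne0$. We first examine the remaining points of $C$.

\begin{lem}
\label{lem:poles}
For general $S$, $C$ is a connected complete intersection curve. It meets
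$\{f=0\}$ transversally in $N=\binom{d+m}{d}$ smooth points, at all of which
$u_0w_0\ne0$.
\end{lem}

\begin{proof}
Suppose that all $f_i$ and $g_j$ vanish at a point, and let $I\subseteq[d]$ and
$J\subseteq[m]$ be the supports of $u$ and $w$. The nonzero vector $(w_0,w_J)$
lies in the kernel of the $|I|\times(|J|+1)$ matrix obtained by adjoining a
column of ones to $-S_{IJ}$. For general $S$, all maximal minors of this matrix
are nonzero. Thus $|I|\le|J|$, and $|I|=|J|$ by symmetry. Conversely, by
Cramer's rule, each pair with $|I|=|J|$ gives exactly one point with these
supports, and $u_0w_0\ne0$ there.

We have found $\sum_k\binom dk\binom mk=N$ points. This is the B\'ezout number
of $d+m$ bilinear forms on $\PP^d\times\PP^m$, so the intersection is
transversal. As $C$ meets the ample divisor $\{f_1=0\}$ in a finite set, it has
pure dimension one. It is connected because it is a section of the Segre variety
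by a linear space of codimension less than $d+m$ \cite[Theorem 3.3.3]{Laz04}.
\end{proof}

In particular, $\lambda:C\to\PP^1$ is a morphism of degree $N$ with simple
poles.

\begin{lem}
\label{lem:zeros}
For general $S$, the curve $C$ is smooth. If $d<m$, all zeros of $\lambda$ are
simple. If $d=m$, exactly $\binom{2d-2}{d-1}$ zeros are double and the others are
simple.
\end{lem}

\begin{proof}
Let $Z\subset\CC^{d\times m}\times\CC^{d+1}\times\CC^{m+1}$ be defined by
$f_i=g_j=1$ for all $i,j$. Its fiber over $S$ is a $\CC^*$-bundle over
$C\setminus\{f=0\}$, and $\lambda=u_0w_0$ on $Z$. All $u_i,w_j$ with $i,j\ge1$
are nonzero on $Z$, and the equations prescribe the row sums $u_iw_0-1$ and the
column sums $w_ju_0-1$ of the matrix $(u_iS_{ij}w_j)$. So $Z$ has dimension
$dm+2$, and is a bundle of affine spaces over an open part of the quadric
$$
	Q=\{w_0a-u_0b=d-m\},\qquad
	a=\sum_{i=1}^du_i,\quad b=\sum_{j=1}^mw_j.
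$$

If $d<m$, then $Q$ is smooth, and $u_0=0$ and $w_0=0$ cut out disjoint smooth
reduced divisors on it. Apply generic smoothness to the projections to $S$ of
$Z$ and of the preimages of these divisors. With Lemma \ref{lem:poles}, this
proves the claim.

If $d=m$, the set $\{u_0=w_0=ab=0\}$ has codimension two in $Q$. Its preimage in
$Z$ has dimension $dm$ and is a union of $\CC^*$-orbits, so it misses the fiber
over a general $S$. Outside this set $Q$ is smooth. Where exactly one of
$u_0,w_0$ vanishes, $\lambda$ vanishes to first order along a smooth divisor.
Where both vanish, we have $w_0=u_0b/a$, so $\lambda=u_0^2b/a$ vanishes to second
order along the smooth divisor $\{u_0=0\}$. By generic smoothness, $C$ is
smooth, the intersection $C\cap\{u_0=w_0=0\}$ is finite and reduced, and
$\lambda$ has double zeros at its points and simple zeros elsewhere.

When $u_0=w_0=0$, we have $\sum_if_i=\sum_jg_j$ identically. This intersection is
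therefore cut out in $\PP^{d-1}\times\PP^{d-1}$ by the $2d-2$ bilinear equations
$f_1=\cdots=f_d$ and $g_1=\cdots=g_d$. By B\'ezout's theorem it has
$\binom{2d-2}{d-1}$ points.
\end{proof}

The double zeros are the complex Sinkhorn scalings of $S$, whose number agrees
with \cite{RW24,Fan25}. We are ready for the count.

\begin{proof}[Proof of Theorem \ref{thm:indep}]
Let $S$ be general, and let $H_1,H_2$ be the hyperplane classes of
$\PP^d,\PP^m$. The class of $C$ is $(H_1+H_2)^{d+m-1}$. By adjunction its
canonical class is $K_C=((m-2)H_1+(d-2)H_2)|_C$, and $N=(H_1+H_2)\cdot C$. The
total ramification of $\lambda:C\to\PP^1$ is thus
\begin{align*}
	\deg K_C+2N=(mH_1+dH_2)\cdot C
	&=m\binom{d+m-1}{d-1}+d\binom{d+m-1}{d}\\
	&=2(d+m-1)\binom{d+m-2}{d-1}.
\end{align*}
By Lemmas \ref{lem:poles} and \ref{lem:zeros}, the fiber over $\infty$
contributes nothing and the fiber over $0$ contributes
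$1_{d=m}\binom{2d-2}{d-1}$. The other ramification points are the folds of $S$.
These are simple, so each contributes one. This gives the stated value of
$\Delta$. The assertions on the degree and on single programs follow from
Proposition \ref{prop:edge} and Lemma \ref{lem:bezout}.

Now assume $N'=\binom{d+m-2}{d-1}\ge5$, so that $d\ge2$ and $m\ge3$. Let $S'$ be
a general $(d-1)\times(m-1)$ matrix, with associated covering
$\lambda:C'\to\PP^1$ of degree $N'$. As this covering is unramified over
$\infty$, its monodromy group is generated by loops around the branch values in
$\CC^*$. These act as transpositions, since the folds of $S'$ are simple and
have distinct values by Lemma \ref{lem:distinct}. The group is transitive since
$C'$ is smooth and connected. It is therefore $\Sym_{N'}$.

Let $t\in\CC^*$ not be a branch value, and consider the block diagonal matrix
$S=S'\oplus(t/4)$. Its Dyson system splits into two systems that share only the
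variable $\lambda$. The system of the $1\times1$ block reduces to
$\lambda=1/(z(1-tz/4))$, which has a simple fold at $z=2/t$, $\lambda=t$. At
each of the $N'$ points of $C'$ over $t$, the variables of the other system can
be eliminated by the implicit function theorem. We obtain $N'$ simple folds of
$S$, which are permuted by $\Sym_{N'}$ as $t$ varies. By Lemma
\ref{lem:transfer}, $\Sym_{N'}$ is a section of $\Gamma$, and
Proposition \ref{prop:edge} and Lemma \ref{lem:tower} finish the proof.
\end{proof}

\end{document}
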